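\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{result}{Result}
\newcommand{\prooftag}[1]{\medskip\noindent\textbf{\emph{#1}}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\un}{\downarrow}
\newcommand{\aw}{\downarrow\downarrow}
\newcommand{\ox}{\otimes}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
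\newcommand{\s}[1]{\mathsf{#1}}

\begin{document}

\title{\textbf{Undecidability of the exact strong converse exponent\\ against a public hypothesis-unaware jammer}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the minimax games for channel discrimination of Fang, Cao, Cheng, Gao and Hayashi, the Stein exponent against an entangled jammer does not depend on whether the jammer knows the true hypothesis. Here, we show that this collapse does not extend to the strong converse exponent, and that no finite-letter formula can repair it. For a public entangled jammer that must use one input under both hypotheses, it is undecidable whether the strong converse exponent at rate $4$ exceeds $2$. This holds already for classical memoryless channels with rational entries, fixed alphabets, finite max-relative entropy and no tester input. The obstruction concerns exact values only. For all classical channels with finite max-relative entropy and no tester input, we characterize the exponent by an alternating game whose $K$-stage truncation is accurate to a factor $1+1/K$. Finally, for arbitrary quantum channels, unawareness costs a public entangled jammer at most half of its exponent, and a pair of binary channels attains this loss at small rates.
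\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Asymmetric hypothesis testing has a sharp threshold. By Stein's lemma, the type-II error can decay at any rate below the relative entropy, while every higher rate forces the probability of correctly accepting the null hypothesis to vanish~\cite{HP91,ON00}. The speed at which it vanishes is the \emph{strong converse exponent}. For two states and a type-II rate $r$, it equals
\begin{equation}\label{eq:anti}
\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\,\bigl(r-D_\alpha\bigr),
\end{equation}
where $D_\alpha$ is their sandwiched R\'enyi divergence~\cite{HK89,MO15}.

Channel discrimination has so far followed the same pattern. When the tester chooses the inputs adaptively, Eq.~\eqref{eq:anti} holds with a regularized channel divergence~\cite{FF21}, and the exponent is now known to be positive at every rate above the Stein exponent~\cite{GJL26,WY26,ZW26}. When the inputs come from a jammer who knows the true hypothesis, the strong converse holds as well~\cite{BHLP20,FFF25}. For such composite problems, a regularized form of Eq.~\eqref{eq:anti} is a lower bound on the exponent, and it is tight under further assumptions~\cite{FH25}.

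Fang, Cao, Cheng, Gao and Hayashi~\cite{FCC26} recently placed these two settings in a family of twelve games. One of its new features is a \emph{public hypothesis-unaware} jammer, who announces a single input state that is used under both hypotheses. They proved that, for an entangled jammer, this restriction leaves the Stein exponent unchanged. They also proved strong converses for several games and asked whether the others admit them. Since the same divergence governs aware and unaware jammers at the threshold, one might hope for a common theory above it. This leads to the question studied here:
\begin{center}
\emph{Does the irrelevance of hypothesis awareness extend to the strong converse exponent,\\ and if not, which formula describes the unaware jammer?}
\end{center}
We find that it does not extend, and that the exact exponent of the unaware game can encode the halting problem.

\subsection{Game models}

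We use the games of~\cite{FCC26}. The null and alternative hypotheses are channels $\cN,\cM$ from $AE$ to $B$, used $n$ times in parallel. The tester supplies a state $\rho_n$ on $A^n$ and a reference system, and applies a test $0\le T\le I$ to the output and the reference. The jammer supplies a state on $E^n$, which is $\sigma_n$ under $\cN$ and $\omega_n$ under $\cM$. The resulting type-I and type-II errors are denoted by $\alpha_T(\rho_n,\sigma_n)$ and $\beta_T(\rho_n,\omega_n)$.

\paragraph{Twelve games.}
The jammer is \emph{public} if its choice is announced before the tester acts, and \emph{secret} otherwise. It is \emph{unaware} if $\sigma_n=\omega_n$ is required, and \emph{aware} otherwise. A player is \emph{IID} if it is limited to tensor powers, and \emph{entangled} if it may use any state, including classically correlated ones. The four information patterns are combined with three input structures: both players entangled, only the jammer entangled, or both players IID.

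\paragraph{Strong converse exponents.}
Fix a rate $r>0$. For a public jammer, the optimal success probabilities in the unaware and aware games are
\begin{align}
\Succ_n^{\un}(r)&:=\inf_{\tau_n}\ \sup_{\rho_n,T}\ \bigl\{1-\alpha_T(\rho_n,\tau_n):\ \beta_T(\rho_n,\tau_n)\le2^{-nr}\bigr\},\\
\Succ_n^{\aw}(r)&:=\inf_{\sigma_n,\omega_n}\ \sup_{\rho_n,T}\ \bigl\{1-\alpha_T(\rho_n,\sigma_n):\ \beta_T(\rho_n,\omega_n)\le2^{-nr}\bigr\}.
\end{align}
These symbols will always refer to an entangled jammer; the IID versions restrict the infima. Against a secret jammer, aware or not, the tester maximizes $\inf_{\sigma_n}(1-\alpha_T)$ subject to $\sup_{\omega_n}\beta_T\le2^{-nr}$. These are the error trade-offs of~\cite[Table~1]{FCC26}, parametrized by the type-II error. The strong converse exponent is
\begin{equation}
\SC^{\un}(r):=\lim_{n\to\infty}-\frac1n\log\Succ_n^{\un}(r)
\end{equation}
whenever the limit exists, and likewise for the other games. The jammer wants it to be large.

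\subsection{Main results}

Our main result is a single family of classical channels on which ten of the twelve games are solved explicitly at rate $4$, while the other two simulate a universal computer (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

\begin{result}[Undecidability, informal]
It is undecidable whether $\SC^{\un}(4)>2$, even for classical channels with rational entries, fixed alphabets, finite max-relative entropy and no tester input. Moreover, no finite-letter formula gives $\SC^{\un}$ for all classical channels on these alphabets.
\end{result}

The mechanism is as follows. An unaware jammer can imitate an aware one by using its preferred alternative input with a small probability, which is the mixing construction of~\cite[Proposition~22]{FCC26}. When success probabilities are exponentially small, however, this rare input matters under the null hypothesis too. It may have to be disguised by a further input, which may need a disguise of its own, and so on. We design channels for which the only chain of disguises that beats IID jamming comes from a halting computation. The difficulty is that the jammer chooses from a polytope. It can mix the branches of a computation, and it can violate any constraint slightly at a small cost. We exclude all such deviations, at every blocklength, by an explicit infinite sequence of product tests.

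Our second result shows that chains of disguises describe the classical exponent completely (Theorem~\ref{thm:game}). In particular, undecidability cannot be strengthened to inapproximability in this class.

\begin{result}[Characterization by an alternating game, informal]
For classical channels with finite max-relative entropy and no tester input, $\SC^{\un}(r)$ exists. There are explicit finite-letter quantities $\cE_K(r)$ with $\cE_K(r)\le\SC^{\un}(r)\le(1+1/K)\,\cE_K(r)$ for all $K\ge1$.
\end{result}

We also show that $\Succ_n^{\un}\le2(\Succ_n^{\aw})^{1/2}$ for all quantum channels (Proposition~\ref{prop:half}). The resulting factor of two between the exponents is attained, at small rates, by binary channels. For these channels, Eq.~\eqref{eq:anti} fails even with the regularized divergence of the unaware game (Example~\ref{ex:binary}).

Undecidability results in information theory have been obtained for channels with memory~\cite{EP18} and for networks~\cite{Li23}; see also~\cite{BMZ26} on quantum channel capacities. Agarwal~\cite{Aga18}, following an idea of Tsitsiklis, used undecidability to exclude a class of finite-letter capacity formulas for Markov channels. We know of no earlier undecidability result for an error exponent of binary testing with memoryless channels. On the technical side, reachability for linear control systems is undecidable with certain nonconvex control sets~\cite{FOP19}, whereas our constraints must be convex. We borrow from Monniaux~\cite{Mon19} the idea of placing a computation on a parabola, so that it can be told apart from its convex combinations. Our chains and their dual certificates have the form of the production plans and prices in von Neumann's growth model~\cite{vN45}.

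\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the notation and the model of computation. Section~\ref{sec:undec} proves the undecidability theorem, and Section~\ref{sec:game} proves the characterization. Section~\ref{sec:half} compares aware and unaware jammers. Section~\ref{sec:conclusion} concludes with open questions.

\section{Preliminaries}\label{sec:prelim}

This section specializes the games to classical channels and introduces the machines that they will simulate.

\subsection{Notation and conventions}

Logarithms are to base two, and all systems are finite. A classical channel $N(y|x)$ from $\cX$ to $\cY$ is viewed as a quantum channel that measures $E$ in a fixed basis and has a trivial tester input $A$. For two such channels, finite max-relative entropy means that $N(y|x)>0$ implies $M(y|x)>0$. We write
\begin{equation}
N\sigma(y):=\sum_xN(y|x)\sigma(x),\qquad N^\dagger f(x):=\sum_yN(y|x)f(y),\qquad|\sigma|:=\sum_x\sigma(x).
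\end{equation}
Inequalities between vectors are entrywise, and a letter is identified with its point mass.

For classical channels, an entangled jammer amounts to an arbitrary distribution $\tau$ on $\cX^n$. The two kinds of tester coincide, and a test is a function $T:\cY^n\to[0,1]$. Given $\tau$, we set $P:=N^{\ox n}\tau$ and $Q:=M^{\ox n}\tau$, and write $P(T)$ and $Q(T)$ for the expectations of $T$. Then
\begin{equation}
\Succ_n^{\un}(r)=\inf_\tau S(\tau),\qquad S(\tau):=\max\{P(T):Q(T)\le2^{-nr}\}\ \ge\ 2^{-nr}.
\end{equation}
Any test becomes feasible after division by $\max\{1,2^{nr}Q(T)\}$. Hence every test satisfies
\begin{equation}\label{eq:scale}
P(T)\le S(\tau)\max\{1,\,2^{nr}Q(T)\}.
\end{equation}

\begin{definition}[Finite-letter formula]\label{def:finite}
For fixed alphabets, a function of the channel entries and the rate has a finite-letter formula if its graph is first-order definable, with real parameters, in $(\RR,+,\cdot,<,\exp)$.
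\end{definition}

This class contains the relative entropy and the R\'enyi divergences of matrices of any fixed size, also as functions of the order. It is closed under composition and under suprema and infima over definable sets. It thus includes every $k$-letter entropic expression with finitely many optimizations over systems of bounded size, where $k$ and the bounds may depend arbitrarily on the alphabets. By Wilkie's theorem~\cite{Wil96}, every subset of $\RR$ definable in this structure is a finite union of points and intervals.

\subsection{Sweep machines}

\begin{definition}[Sweep machine]
A sweep machine has a finite set $\cC$ of control states, with distinct initial and halting states $q_1$ and $q_{\rm h}$. Each $q\ne q_{\rm h}$ carries two states $\s{next}(q),\s{turn}(q)\in\cC$ and an integer $\s{inc}(q)\ge0$. A configuration $(q,a,b)$, with $q\ne q_{\rm h}$ and integers $a,b\ge0$, moves to
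\begin{equation}
(\s{next}(q),\,a-1,\,b+\s{inc}(q))\ \text{ if }a>0,\qquad(\s{turn}(q),\,b,\,0)\ \text{ if }a=0.
\end{equation}
The machine halts on $a$ if the run from $(q_1,a,0)$ reaches $q_{\rm h}$.
\end{definition}

The feature that we need is that the first counter always runs down to zero before it is refilled. Universality follows from Minsky's prime-power encoding.

\begin{lemma}\label{lem:minsky}
There is a sweep machine for which the set of inputs on which it halts is undecidable.
\end{lemma}

\begin{proof}
There is a two-counter machine, with increments, decrements and zero tests, for which halting from the counter values $(c,0)$ is undecidable~\cite[Chapter~14]{Min67}. Represent the values $(c_1,c_2)$ by $a=2^{c_1}3^{c_2}$ and $b=0$, and let $p\in\{2,3\}$. A state with $\s{next}(q)=q$ and $\s{inc}(q)=p$ multiplies $a$ by $p$ in one sweep. A $\s{next}$-cycle of $p$ states, all with increment $1$, restores $a$ and turns from a state that determines $a\bmod p$. A cycle with increment $1$ on one state and $0$ on the others divides a multiple of $p$ by $p$. These three operations implement an increment, a zero test and a decrement.
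\end{proof}

We fix such a machine for the rest of the paper.

\section{Undecidability against a public unaware jammer}\label{sec:undec}

In this section, we construct channels for which correlated jamming beats IID jamming at rate $4$ exactly when the machine halts.

\begin{theorem}[Halting is encoded in the exponent]\label{thm:main}
There are finite alphabets $\cX,\cY$, a classical channel $M$ with rational entries, and classical channels $N_z\le16M$, $z\in[0,1]$, whose entries are polynomials in $z$ of degree at most two with rational coefficients, such that the following hold for the pair $(N_z,M)$.
\begin{enumerate}
\item[(i)] In each of the nine games with an aware or secret jammer, the success probability is $\min\{1,2^{-n(r-1)}\}$ for all $z$, $n$ and $r$.
\item[(ii)] Against a public unaware IID jammer, the success probability at rate $4$ is $4^{-n}$ for all $z$ and $n$.
\item[(iii)] If $z=4^{-a}$ and the machine does not halt on $a$, then $\Succ_n^{\un}(4)=4^{-n}$ for all $n$.
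\item[(iv)] If $z=4^{-a}$ and the machine halts on $a$, then there is $\lambda>1$ with $\Succ_n^{\un}(4)\le2\,(4\lambda)^{-n}$ for all $n$.
\end{enumerate}
\end{theorem}

By (i) and~\cite[Theorems~18 and~29]{FCC26}, all eight games with an entangled jammer have Stein exponent $1$ throughout this family. At rate $4$, their strong converse exponents separate. Note that $\SC^{\un}(4)$ exists for every $z$ by Theorem~\ref{thm:game}, whose proof is independent of this section.

\begin{corollary}\label{cor:main}
For the channels of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] No algorithm decides, given a rational $z$, whether $\SC^{\un}(4)>2$.
\item[(b)] The function $z\mapsto\SC^{\un}(4)$ has no finite-letter formula.
\item[(c)] Among the inputs $a$ on which the machine halts, the least $n$ with $\Succ_n^{\un}(4)<4^{-n}$ at $z=4^{-a}$ is not bounded by any computable function of $a$.
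\end{enumerate}
\end{corollary}

\begin{proof}
The set $\{z:\SC^{\un}(4)>2\}$ contains $4^{-a}$ if and only if the machine halts on $a$, which proves (a). If (b) failed, this set would be a finite union of points and intervals. The set of halting inputs would then be finite or cofinite, and hence decidable. For given $a$ and $n$, the inequality in (c) is a first-order statement about the real field, which is decidable~\cite{Tar51}. A computable bound on $n$ would therefore decide halting.
\end{proof}

The proof of Theorem~\ref{thm:main} has three ingredients. Subsection~\ref{sec:bounds} reduces both players' tasks to sequences of single-letter linear inequalities. Subsection~\ref{sec:relax} expresses the machine by linear relations and shows that mixing its moves is of no use. Subsection~\ref{sec:channels} turns these relations into channels. We combine the ingredients in Subsection~\ref{sec:proof}.

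\subsection{Chains of inputs and chains of tests}\label{sec:bounds}

Here $N$ and $M$ are arbitrary classical channels and $r=4$.

\begin{lemma}[Chain of inputs]\label{lem:inputs}
Suppose that nonnegative vectors $\sigma_0,\dots,\sigma_K$ on $\cX$ satisfy $N\sigma_j\le4M\sigma_{j+1}$ for $0\le j<K$, and that $0<|\sigma_K|<|\sigma_0|/4$. Then there is $\lambda>1$ with $\Succ_n^{\un}(4)\le2(4\lambda)^{-n}$ for all $n$.
\end{lemma}

\begin{proof}
Rescale the vectors so that $|\sigma_0|=1$, and put $\lambda:=(4|\sigma_K|)^{-1/(K+1)}>1$. The jammer announces
\begin{equation}
\tau:=\frac1Z\sum_{j=0}^K\lambda^{jn}\sigma_j^{\ox n},
\end{equation}
where $Z\ge1$ is the normalization. Applying the assumed inequality to every term except the last gives
\begin{equation}
P\le(4/\lambda)^n\,Q+\lambda^{Kn}(N\sigma_K)^{\ox n}.
\end{equation}
If $Q(T)\le16^{-n}$, it follows that $P(T)\le(4\lambda)^{-n}+(\lambda^K|\sigma_K|)^n=2(4\lambda)^{-n}$.
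\end{proof}

\begin{lemma}[Chain of tests]\label{lem:tests}
Suppose that functions $f_0,f_1,\ldots:\cY\to[0,4]$ satisfy $N^\dagger f_0\ge1$ and $4M^\dagger f_k\le N^\dagger f_{k+1}$ for all $k\ge0$. Then $\Succ_n^{\un}(4)\ge4^{-n}$ for all $n$.
\end{lemma}

\begin{proof}
Fix $\tau$ and consider the tests $T_k:=(f_k/4)^{\ox n}$. Multiplying the assumed inequalities along an input string and averaging over $\tau$ gives
\begin{equation}
P(T_0)\ge4^{-n},\qquad Q(T_k)\le4^{-n}P(T_{k+1}).
\end{equation}
Suppose that $\vartheta:=4^nS(\tau)<1$. By Eq.~\eqref{eq:scale}, $P(T_k)\le\max\{S(\tau),\vartheta P(T_{k+1})\}$. Iterating yields $P(T_0)\le\max\{S(\tau),\vartheta^k\}$ for every $k$. Hence $4^{-n}\le P(T_0)\le S(\tau)$, a contradiction.
\end{proof}

\subsection{A linear relaxation of the machine}\label{sec:relax}

We represent the counter values $(a,b)$ by the point
\begin{equation}
v(a,b):=(4^{-a},\,16^{-a},\,4^{-b},\,16^{-b})\in[0,1]^4 ,
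\end{equation}
so that each counter lies on a parabola. Every state $q\ne q_{\rm h}$ has two \emph{moves} $\mu$. Each move has a box $\cB_\mu\subseteq[0,1]^4$, a target state $q'_\mu$, and an affine map $A_\mu:\cB_\mu\to[0,1]^4$. With $i=\s{inc}(q)$, they are given by
\begin{center}
\begin{tabular}{cccc}
\toprule
$\mu$ & $\cB_\mu$ & $q'_\mu$ & $A_\mu v$\\
\midrule
$(q,+)$ & $[0,\frac14]\times[0,\frac1{16}]\times[0,1]^2$ & $\s{next}(q)$ & $(4v_1,\,16v_2,\,4^{-i}v_3,\,16^{-i}v_4)$\\[2pt]
$(q,0)$ & $\{1\}\times\{1\}\times[0,1]^2$ & $\s{turn}(q)$ & $(v_3,\,v_4,\,1,\,1)$\\
\bottomrule
\end{tabular}
\end{center}
except that $A_\mu:=0$ if $q'_\mu=q_{\rm h}$. The \emph{correct} move at $(q,a,b)$ is $(q,+)$ if $a>0$ and $(q,0)$ if $a=0$. Its box contains $v(a,b)$, and its map produces the representation of the next configuration, unless that configuration is halting.

Let $m:=5|\cC|$, and divide $\RR^m$ into blocks of length five indexed by $\cC$. Write $[q,v]$ for the vector that equals $(1,v)$ in block $q$ and vanishes elsewhere. For a move $\mu$ of $q$ and $v\in\cB_\mu$, define
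\begin{equation}
g^-_{\mu,v}:=[q,v],\qquad g^+_{\mu,v}:=\tfrac1{16}\,[q'_\mu,A_\mu v].
\end{equation}
Both vectors are affine in $v$. We think of the move as consuming $g^-_{\mu,v}$ and producing $g^+_{\mu,v}$. The initial and halting vectors are
\begin{equation}
u_z:=[q_1,(z,z^2,1,1)],\qquad h:=[q_{\rm h},0].
\end{equation}

The boxes contain many points that represent no configuration. The next lemma shows that these points do not help in reaching $h$. The factor $1/16$ is chosen to cancel the growth of the second coordinate exactly, which keeps the functionals below bounded uniformly in time.

\begin{lemma}[Certificate of nontermination]\label{lem:cert}
Suppose that the machine does not halt on $a$, and let $z=4^{-a}$. There are linear functionals $\phi_1,\phi_2,\ldots$ on $\RR^m$, with coefficients in $[-2,2]$, such that for all $k\ge1$,
\begin{gather}
\phi_1(u_z)=0,\qquad\phi_k(h)=1,\qquad\phi_k([q,v])\le3\quad\text{for all }q\in\cC,\ v\in[0,1]^4,\label{eq:cert1}\\
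\phi_{k+1}(g^+_{\mu,v})\le\phi_k(g^-_{\mu,v})\quad\text{for all moves }\mu\text{ and all }v\in\cB_\mu.\label{eq:cert2}
\end{gather}
\end{lemma}

\begin{proof}
Let $(q_k,a_k,b_k)_{k\ge1}$ be the infinite run, and put $z_k:=4^{-a_k}$ and $z'_k:=4^{-b_k}$. Define
\begin{equation}
c_k:=\tfrac1{16}\ \text{ if }a_k=0,\qquad c_k:=16^{-1-\s{inc}(q_k)}\,c_{k+1}\ \text{ if }a_k>0.
\end{equation}
This backward recursion ends after $a_k$ steps, and $0<c_k\le1/16$. The tangent to the parabola at $(w,w^2)$ is the zero set of the affine function $\ell_w(x,x'):=x'-2wx+w^2$. It satisfies
\begin{equation}\label{eq:tangent}
\ell_w(w,w^2)=0,\qquad\ell_{cw}(cx,c^2x')=c^2\ell_w(x,x'),\qquad-1\le\ell_w(x,x')\le2\ \text{ for }w,x,x'\in[0,1].
\end{equation}
We define $\phi_k$ by
\begin{equation}
\phi_k([q,v]):=\begin{cases}\ell_{z_k}(v_1,v_2)+c_k\,\ell_{z'_k}(v_3,v_4),&q=q_k,\\1,&q\ne q_k.\end{cases}
\end{equation}
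The bound on the coefficients and Eq.~\eqref{eq:cert1} follow directly, since $q_k\ne q_{\rm h}$. In particular, the left side of Eq.~\eqref{eq:cert2} is always at most $3/16$. We now check that inequality for each kind of move.

\prooftag{Incorrect moves.} If $\mu$ is a move of a state other than $q_k$, the right side equals $1$. If $\mu=(q_k,0)$ and $a_k>0$, then $\ell_{z_k}(v_1,v_2)=(1-z_k)^2\ge9/16$. If $\mu=(q_k,+)$ and $a_k=0$, then $\ell_{z_k}(v_1,v_2)=v_2-2v_1+1\ge1/2$. In the last two cases the right side is at least $1/2-1/16>3/16$.

\prooftag{The correct move for $a_k>0$.} With $i=\s{inc}(q_k)$, we have $z_{k+1}=4z_k$ and $z'_{k+1}=4^{-i}z'_k$. The scaling property in Eq.~\eqref{eq:tangent} gives
\begin{equation}
\phi_{k+1}(g^+_{\mu,v})=\tfrac1{16}\bigl(16\,\ell_{z_k}(v_1,v_2)+16^{-i}c_{k+1}\,\ell_{z'_k}(v_3,v_4)\bigr)=\phi_k(g^-_{\mu,v}).
\end{equation}

\prooftag{The correct move for $a_k=0$.} Now $z_k=z'_{k+1}=1$, $z_{k+1}=z'_k$ and $v_1=v_2=1$. Since $\ell_1(1,1)=0$, both sides of Eq.~\eqref{eq:cert2} equal $\ell_{z'_k}(v_3,v_4)/16$.
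\end{proof}

\subsection{Construction of the channels}\label{sec:channels}

The output alphabet $\cY$ consists of the $2m$ symbols $(i,\pm)$, $1\le i\le m$, and three further symbols $\s{in}$, $\s{out}$ and $\bot$. A vector $g\in[-1,1]^m$ is encoded in the probability distribution
\begin{equation}
\pi[g](i,\pm):=\frac{2\pm g_i}{4m}.
\end{equation}
The map $g\mapsto\pi[g]$ is affine, and $\frac12\pi[0]\le\pi[g]\le\frac32\pi[0]$. We also set
\begin{equation}
\nu:=\tfrac34\,\s{in}+\tfrac14\,\pi[0],\qquad\eta:=\frac1{4m}\le\frac1{40}.
\end{equation}

The input alphabet $\cX$ consists of five special letters and the pairs $(\mu,v)$, where $\mu$ is a move and $v$ is a vertex of $\cB_\mu$. Table~\ref{tab:channels} defines the channel $N_z$ and a nonnegative matrix $W$. Each row of $W$ has total mass at most $2$. We complete $W/4$ to a channel by
\begin{equation}
M(\cdot|x):=\tfrac14W(\cdot|x)+\bigl(1-\tfrac14|W(\cdot|x)|\bigr)\,\bot .
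\end{equation}
Thus $M(\bot|x)\ge1/2$ and $N_z(\bot|x)=0$ for all $x$. The bounds on $\pi[g]$ give $N_z\le4W\le16M$ row by row. Only the row $N_z(\cdot|\s{boot})$ depends on $z$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ccc}
\toprule
Input $x$ & $N_z(\cdot|x)$ & $W(\cdot|x)$\\
\midrule
$\s{src}$ & $\nu$ & $\frac14\nu$\\
$\s{boot}$ & $\pi[u_z]$ & $2\nu$\\
$(\mu,v)$ & $\pi[g^+_{\mu,v}]$ & $\pi[g^-_{\mu,v}]$\\
$\s{idle}$ & $\pi[0]$ & $\pi[0]$\\
$\s{prize}$ & $\pi[0]$ & $(1+\frac\eta2)\,\pi[h]$\\
$\s{exit}$ & $\s{out}$ & $\pi[0]+\frac12\,\s{out}$\\
\bottomrule
\end{tabular}
\caption{The null channel and the rescaled alternative channel.}
\label{tab:channels}
\end{table}

By Lemma~\ref{lem:inputs}, the jammer aims to shrink the mass along a chain by a factor of more than four. The passage from $\s{src}$ to $\s{boot}$ gains a factor of two and loads the initial configuration. The letters $(\mu,v)$ and $\s{idle}$ preserve the mass, and repeated use of $\s{exit}$ gains almost another factor of two. The outcome therefore depends on whether the small gain of $\s{prize}$ can be collected in between.

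\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write $N=N_z$. The tests will be built from the following functions. Let $f_0$ equal $0$ on $\bot$ and $1$ elsewhere. For a linear functional $\phi$ on $\RR^m$ with coefficients $\phi^{(i)}\in[-2,2]$, define $f[\phi]:\cY\to[0,4]$ by
\begin{equation}
f[\phi](i,\pm):=2\mp\tfrac12\phi^{(i)},\qquad f[\phi](\s{out}):=4,\qquad f[\phi](\s{in}):=f[\phi](\bot):=0 .
\end{equation}
The expectation of $f[\phi]$ is $2-\eta\,\phi(g)$ under $\pi[g]$, and $1/2$ under $\nu$. This gives the values in Table~\ref{tab:prices}. All these functions vanish on $\bot$, so $4M^\dagger$ and $W^\dagger$ agree on them. Also, $N^\dagger f_0=1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\toprule
Input $x$ & $W^\dagger f_0$ & $W^\dagger f[\phi]$ & $N^\dagger f[\phi']$\\
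\midrule
$\s{src}$ & $\frac14$ & $\frac18$ & $\frac12$\\
$\s{boot}$ & $2$ & $1$ & $2-\eta\,\phi'(u_z)$\\
$(\mu,v)$ & $1$ & $2-\eta\,\phi(g^-_{\mu,v})$ & $2-\eta\,\phi'(g^+_{\mu,v})$\\
$\s{idle}$ & $1$ & $2$ & $2$\\
$\s{prize}$ & $1+\frac\eta2$ & $(1+\frac\eta2)(2-\eta\,\phi(h))$ & $2$\\
$\s{exit}$ & $\frac32$ & $4$ & $4$\\
\bottomrule
\end{tabular}
\caption{Single-letter expectations of the test functions.}
\label{tab:prices}
\end{table}

The input $\s{idle}^{\ox n}$ gives $P\le4^nQ$. Every kind of jammer can therefore hold the success probability at rate $4$ to at most $4^{-n}$, and only lower bounds are needed for (ii) and (iii).

\prooftag{Aware and secret jammers.} Let the tester reject if $\bot$ appears, and otherwise accept with probability $\min\{1,2^{-n(r-1)}\}$. On every input string, this test has the asserted success probability and type-II error at most $2^{-nr}$. Conversely, $N(\cdot|\s{src})\le2M(\cdot|\s{boot})$. A test with type-II error at most $2^{-nr}$ on $\s{boot}^{\ox n}$ thus succeeds with probability at most $2^{-n(r-1)}$ on $\s{src}^{\ox n}$. Both inputs are IID, so this proves (i) for all nine games.

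\prooftag{Public unaware IID jammer.} Let $\phi_*$ be the functional with $\phi_*([q,v])=1$ for all $q$ and $v$, and put $f_*:=f[\phi_*]$. Table~\ref{tab:prices} shows that $W^\dagger f_*\le N^\dagger f_*$, and that $N^\dagger f_*\ge7/4$ on every letter other than $\s{src}$. Let the jammer announce $\sigma^{\ox n}$, and put $p:=\sigma(\s{src})$. Then
\begin{align}
p\ge\tfrac47&\quad\Longrightarrow\quad\langle f_0,W\sigma\rangle\le\tfrac p4+2(1-p)\le1=\langle f_0,N\sigma\rangle,\\
p<\tfrac47&\quad\Longrightarrow\quad\langle f_*,N\sigma\rangle\ge\tfrac p2+\tfrac74(1-p)\ge1 .
\end{align}
In either case, some $f\in\{f_0,f_*\}$ satisfies $c:=\langle f,N\sigma\rangle\ge1$ and $\langle f,M\sigma\rangle\le c/4$. The test $(f/(4c))^{\ox n}$ has success probability $4^{-n}$ and type-II error at most $16^{-n}$. This proves (ii).

\prooftag{The machine does not halt.} Take $\phi_k$ from Lemma~\ref{lem:cert} and set $f_k:=f[\phi_k]$ for $k\ge1$. We verify $W^\dagger f_k\le N^\dagger f_{k+1}$ using Table~\ref{tab:prices}. By Eq.~\eqref{eq:cert1}, every entry in the last column, except that of $\s{src}$, is at least $2-3\eta>3/2$. For $k=0$, this leaves only the rows $\s{src}$, which is immediate, and $\s{boot}$, which holds because $\phi_1(u_z)=0$. For $k\ge1$, the row $(\mu,v)$ is Eq.~\eqref{eq:cert2}, and the row $\s{prize}$ reads $(1+\eta/2)(2-\eta)\le2$. The remaining rows are immediate. Lemma~\ref{lem:tests} now proves (iii).

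\prooftag{The machine halts.} Let $(q_k,a_k,b_k)$, $1\le k\le L+1$, be the run, with $q_{L+1}=q_{\rm h}$. Set $\theta:=16^{-L}$ and
\begin{equation}
g_k:=16^{1-k}\,[q_k,v(a_k,b_k)]\quad(1\le k\le L),\qquad g_{L+1}:=\theta h,
\end{equation}
so that $g_1=u_z$. Let $\mu_k$ be the correct move at time $k$. Write $v(a_k,b_k)$ as a convex combination of the vertices of $\cB_{\mu_k}$, and let $\kappa_k$ be the corresponding distribution on the letters $(\mu_k,v)$. By affinity, the distribution $\xi_k:=16^{1-k}\kappa_k+(1-16^{1-k})\,\s{idle}$ satisfies
\begin{equation}
W\xi_k=\pi[g_k],\qquad N\xi_k=\pi[g_{k+1}].
\end{equation}
The prize is collected by
\begin{equation}
\xi_{L+1}:=(1-\theta)\,\s{idle}+\frac{\theta}{1+\eta/2}\,\s{prize}.
\end{equation}
This vector has mass $\zeta<1$, and it satisfies $W\xi_{L+1}=\pi[g_{L+1}]$ and $N\xi_{L+1}=\zeta\pi[0]$.

Choose an integer $H$ with $\zeta\,2^H/(2^{H+1}-1)<1/2$. For $0\le j\le H$, put $w_j:=2^j/(2^{H+1}-1)$ and
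\begin{equation}
\chi_j:=\zeta\bigl[(1-w_0-\dots-w_j)\,\s{idle}+w_j\,\s{exit}\bigr].
\end{equation}
Then $W\chi_j=\zeta\bigl[(1-w_0-\dots-w_{j-1})\,\pi[0]+\frac12w_j\,\s{out}\bigr]$. This equals $N\chi_{j-1}$ for $j\ge1$, and it dominates $\zeta\pi[0]$ for $j=0$. Consequently, any two consecutive members $\sigma,\sigma'$ of the sequence
\begin{equation}
2\,\s{src},\quad\s{boot},\quad\xi_1,\ \dots,\ \xi_{L+1},\quad\chi_0,\ \dots,\ \chi_H
\end{equation}
satisfy $N\sigma\le W\sigma'\le4M\sigma'$. The first member has mass $2$, and the last has mass $\zeta w_H\in(0,1/2)$. Lemma~\ref{lem:inputs} proves (iv).
\end{proof}

\section{Characterization by an alternating game}\label{sec:game}

This section determines $\SC^{\un}$ for all classical channels $N,M$ with finite max-relative entropy. In view of Corollary~\ref{cor:main}, the answer cannot be a finite-letter formula. It is the limit of a sequence of them.

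For $G\in\{N,M\}$, let $\cJ_G$ be the set of distributions $J$ on $\cX\times\cY$ that vanish wherever $G(y|x)$ does. Denote their marginals by $J_X$ and $J_Y$, and define the cost
\begin{equation}
c_G(J):=\sum_{x,y}J(x,y)\log\frac{J(x,y)}{J_X(x)\,G(y|x)}\ \ge0 .
\end{equation}

\begin{definition}[$K$-stage game]\label{def:game}
Max chooses a distribution on $\cX$, and Min chooses $J_0\in\cJ_N$ with that input marginal. Once $J_{i-1}$ has been played, Max either stops or chooses $J'_i\in\cJ_M$ with the same output marginal as $J_{i-1}$. In the latter case, Min chooses $J_i\in\cJ_N$ with the same input marginal as $J'_i$. Max must stop after $J_K$ at the latest. If Max stops after $J_k$, the payoff is
\begin{equation}
\Pi:=\frac1{k+1}\Bigl(kr+\sum_{i=0}^kc_N(J_i)-\sum_{i=1}^kc_M(J'_i)\Bigr).
\end{equation}
Let $\cE_K(r)$ be the value of this game, and let $\cE_{K,n}(r)$ be its value when all moves are restricted to types with denominator $n$.
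\end{definition}

Here Min names an output type that the null channel may produce, and Max explains it as an output of the alternative channel on a new input.

\begin{theorem}[Exponent of the classical unaware game]\label{thm:game}
Let $N,M$ be classical channels with finite max-relative entropy and no tester input, and let $r>0$. Then $\SC^{\un}(r)$ exists, and for every $K\ge1$,
\begin{equation}\label{eq:sandwich}
\cE_K(r)\le\SC^{\un}(r)\le\Bigl(1+\frac1K\Bigr)\cE_K(r).
\end{equation}
Moreover, there is an algorithm that approximates $\SC^{\un}(r)$ to any given precision from rational $N$, $M$ and $r$.
\end{theorem}

We first show that the restriction to types is harmless.

\begin{lemma}\label{lem:types}
For fixed $K$ and $r$, we have $\cE_{K,n}(r)\to\cE_K(r)$ as $n\to\infty$. For rational channels, the convergence has a computable error bound.
\end{lemma}

\begin{proof}
Let $d:=|\cX||\cY|$. Given $J\in\cJ_N$ and a distribution $\sigma$ on $\cX$, replace $J_X$ by $\sigma$ and keep the conditional distributions, using $N(\cdot|x)$ where $J_X(x)=0$. The result lies in $\cJ_N$, at $\ell_1$-distance $\|\sigma-J_X\|_1$ from $J$. If $\sigma$ is a type, we can round each entry up or down to a multiple of $1/n$ while preserving this marginal. This preserves zero entries and adds at most $d/n$ to the distance. The same procedure changes the output marginal of an element of $\cJ_M$ to any output marginal that occurs in $\cJ_N$, because $M$ can produce every output that $N$ can.

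A strategy of Max in either version of the game now yields one in the other version. Max maintains a shadow play of the first version. By the above adjustments, it transfers its own moves from the shadow play to the real play, and the moves of Min in the opposite direction. It stops when the shadow play stops. The distance between corresponding moves grows by at most $d/n$ per move, so it never exceeds $(2K+2)d/n$. Finally, $c_G$ is a sum of entropy terms and a linear function on $\cJ_G$, so it has an explicit modulus of continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $\Lambda:=(n+1)^{|\cX||\cY|}$ and $\delta:=\frac1n\log\Lambda$. There are at most $\Lambda$ joint types. On an input string of type $J_X$, the channel $G^{\ox n}$ produces the joint type $J\in\cJ_G$ with probability between $\Lambda^{-1}2^{-nc_G(J)}$ and $2^{-nc_G(J)}$~\cite[Chapter~2]{CK11}. Use square brackets for the probability of a type class. For every $\tau$ and every output type $\upsilon$, we obtain
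\begin{equation}\label{eq:types}
\Lambda^{-1}\max_{J:\,J_Y=\upsilon}\tau[J_X]\,2^{-nc_N(J)}\ \le\ P[\upsilon]\ \le\ \Lambda\max_{J:\,J_Y=\upsilon}\tau[J_X]\,2^{-nc_N(J)},
\end{equation}
and the same holds for $Q$ and $M$. Here and below, $J$ and $J'$ range over the types in $\cJ_N$ and $\cJ_M$, and an empty maximum in Eq.~\eqref{eq:types} is zero. For a real number $e$, put $t:=r-e$ and
\begin{equation}\label{eq:U}
U:=kt+\sum_{i=0}^kc_N(J_i)-\sum_{i=1}^kc_M(J'_i),\qquad\text{so that}\qquad U-e=(k+1)(\Pi-e).
\end{equation}

\prooftag{Lower bound on the exponent.} Take $e:=\cE_{K,n}(r)$. Since $U-e$ and $\Pi-e$ have the same sign, the game on types with payoff $U$ also has value $e$. Let $V_k(\sigma)$ be its value with horizon $k$ and initial move $\sigma$. Then $\max_\sigma V_K(\sigma)=e$ and
\begin{equation}
V_K(\sigma)=\min_{J:\,J_X=\sigma}\Bigl[c_N(J)+\max\Bigl\{0,\ \max_{J':\,J'_Y=J_Y}\bigl(t-c_M(J')+V_{K-1}(J'_X)\bigr)\Bigr\}\Bigr].
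\end{equation}
Moreover, $V_{K-1}\le V_K$, because Max may stop early. Hence, for every $J$, the number $V_K(J_X)-c_N(J)$ is at most $0$, or at most $t+V_K(J'_X)-c_M(J')$ for some $J'$ with $J'_Y=J_Y$.

Let $\tau$ be uniform on each type class, with $\tau[\sigma]=Z^{-1}2^{n(V_K(\sigma)-e)}$, where $Z\ge1$ is the normalization. By the preceding alternative and Eq.~\eqref{eq:types},
\begin{equation}
P[\upsilon]\le\Lambda\,2^{-ne}+\Lambda^2\,2^{nt}\,Q[\upsilon].
\end{equation}
Both $P$ and $Q$ are uniform on type classes, so every test satisfies $P(T)\le\Lambda^2(2^{-ne}+2^{nt}Q(T))$. Therefore
\begin{equation}\label{eq:lower}
\Succ_n^{\un}(r)\le2\Lambda^2\,2^{-n\cE_{K,n}(r)}.
\end{equation}

\prooftag{Upper bound on the exponent.} Fix any $\tau$, and now define $e\ge0$ by $S(\tau)=2^{-ne}$. Set $V(\sigma):=e+\frac1n\log\tau[\sigma]\le e$. Applying Eq.~\eqref{eq:scale} to the indicator of a type class gives $P[\upsilon]\le\max\{2^{-ne},2^{nt}Q[\upsilon]\}$. By Eq.~\eqref{eq:types}, every $J$ satisfies at least one of
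\begin{align}
V(J_X)&\le c_N(J)+\delta,\label{eq:stop}\\
V(J_X)&\le c_N(J)+t-c_M(J')+V(J'_X)+2\delta\quad\text{for some }J'\text{ with }J'_Y=J_Y.\label{eq:go}
\end{align}
Let Max start from a most likely input type, for which $V\ge e-\delta$. Max stops when Eq.~\eqref{eq:stop} holds or the horizon is reached, and otherwise plays a $J'$ from Eq.~\eqref{eq:go}. If the play ends after $J_k$, summing these inequalities gives
\begin{equation}
e-\delta\le U-c_N(J_k)+V\bigl((J_k)_X\bigr)+2k\delta .
\end{equation}
If Eq.~\eqref{eq:stop} holds for $J_k$, then $U-e\ge-2(k+1)\delta$, and hence $\Pi\ge e-2\delta$. Otherwise $k=K$. The bounds $V\le e$ and $c_N\ge0$ then give $U\ge-(2K+1)\delta$, and hence $\Pi\ge\frac K{K+1}e-2\delta$. In both cases $\Pi\ge\frac K{K+1}e-2\delta$. Since $\tau$ was arbitrary,
\begin{equation}\label{eq:upper}
-\frac1n\log\Succ_n^{\un}(r)\le\Bigl(1+\frac1K\Bigr)\bigl(\cE_{K,n}(r)+2\delta\bigr).
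\end{equation}

\prooftag{Limit existence.} By Eqs.~\eqref{eq:lower} and~\eqref{eq:upper} and Lemma~\ref{lem:types}, the lower and upper limits of $-\frac1n\log\Succ_n^{\un}(r)$ both lie in the interval of Eq.~\eqref{eq:sandwich}. They are at most $r$, so $\cE_K(r)\le r$ and the interval has length at most $r/K$. Letting $K\to\infty$ shows that the limit exists. To approximate it, choose $K$ and then $n$ large enough, and evaluate the finite game $\cE_{K,n}(r)$ numerically.
\end{proof}

\section{Aware against unaware jammers}\label{sec:half}

Although the two exponents differ, the mixing construction of~\cite{FCC26} still keeps them within a factor of two, for all quantum channels.

\begin{proposition}[Unawareness costs at most half of the exponent]\label{prop:half}
Let $\cN,\cM$ be quantum channels from $AE$ to $B$. For an entangled or an IID tester, and for all $n$ and $r>0$,
\begin{equation}
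\Succ_n^{\aw}(r)\le\Succ_n^{\un}(r)\le2\sqrt{\Succ_n^{\aw}(r)} .
\end{equation}
\end{proposition}

\begin{proof}
The first inequality holds because the unaware jammer has fewer choices. For the second, fix $(\sigma_n,\omega_n)$ and let $S\in(0,1]$ be the tester's optimal success probability against this pair. Put $p:=\sqrt S$ and $\tau_n:=(1-p)\sigma_n+p\,\omega_n$. If $\beta_T(\rho_n,\tau_n)\le2^{-nr}$, then the test $pT$ is feasible against $\omega_n$, so $p\,(1-\alpha_T(\rho_n,\sigma_n))\le S$. Hence $1-\alpha_T(\rho_n,\tau_n)\le S/p+p=2\sqrt S$.
\end{proof}

The next example shows that this factor is optimal. Its channels were used in~\cite[Example~46]{FCC26} to separate the two public IID games. Write
\begin{equation}
D_\alpha^{\infty,\un}:=\liminf_{n\to\infty}\frac1n\inf_\tau D_\alpha(N^{\ox n}\tau\|M^{\ox n}\tau)
\end{equation}
for the regularized R\'enyi divergence with a common jammer input.

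\begin{example}\label{ex:binary}
Let $\cX=\cY=\{0,1\}$, with $N(0|0)=\frac34$, $N(0|1)=M(0|0)=\frac12$ and $M(0|1)=\frac14$. Then
\begin{equation}
\SC^{\aw}(r)=r\quad\text{and}\quad\SC^{\un}(r)=\frac r2\qquad\text{for }0<r\le\frac18 .
\end{equation}
Moreover, $D_\alpha^{\infty,\un}\ge\frac{\alpha-1}{256\,\alpha}$ for every $\alpha>1$, and consequently
\begin{equation}\label{eq:fail}
\sup_{\alpha>1}\frac{\alpha-1}\alpha\bigl(r-D_\alpha^{\infty,\un}\bigr)\le64r^2<\SC^{\un}(r)\qquad\text{for }0<r<\frac1{128}.
\end{equation}
\end{example}

The divergences with separate jammer inputs vanish in this example. Thus the asymptotic equivalence of~\cite[Proposition~22]{FCC26}, which assumes joint convexity, extends to no R\'enyi order $\alpha>1$.

\begin{proof}
If the input $0$ has frequency $p$, the expected frequency of the output $0$ is $\frac12+\frac p4$ under $N$ and $\frac14+\frac p4$ under $M$.

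\prooftag{The exponents.} Since $N(\cdot|1)=M(\cdot|0)$, we have $\Succ_n^{\aw}(r)=2^{-nr}$. Proposition~\ref{prop:half} then gives $\SC^{\un}(r)\ge r/2$. In the game of Definition~\ref{def:game}, let Min always choose the conditional distribution $N$, so that $c_N(J_i)=0$. Let $p_i$ be the probability of the input $0$ under $J_i$. Data processing and Pinsker's inequality give $c_M(J'_i)\ge\frac18(1+p_{i-1}-p_i)^2$. For $k\ge1$, the numbers $1+p_{i-1}-p_i$ with $1\le i\le k$ sum to at least $k-1$. By the Cauchy--Schwarz inequality and $r\le1/8$,
\begin{equation}
\sum_{i=1}^kc_M(J'_i)\ge\frac{(k-1)^2}{8k}\ge\frac{(k-1)\,r}2 .
\end{equation}
Thus $\Pi\le r/2$, which also holds for $k=0$. Theorem~\ref{thm:game} gives $\SC^{\un}(r)\le r/2$.

\prooftag{The R\'enyi divergences.} Let $F_1$ and $F_2$ be the events that the output $0$ has frequency at least $9/16$ and at least $7/16$, respectively. Put $\epsilon:=2^{-n/128}$. For a deterministic input string, Hoeffding's inequality gives
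\begin{equation}
Q(F_1)\le\epsilon,\qquad P(F_2)\ge1-\epsilon,\qquad Q(F_2)\le P(F_1)+\epsilon .
\end{equation}
The last inequality holds because $P(F_1)\ge1-\epsilon$ if $p\ge1/2$, and $Q(F_2)\le\epsilon$ if $p<1/2$. By linearity, all three hold for every $\tau$. Let $\Delta:=D_\alpha(P\|Q)\ge0$ and $s:=(\alpha-1)/\alpha$. H\"older's inequality gives $P(F)\le(2^\Delta Q(F))^s$ for every event $F$. Applying it twice,
\begin{equation}
(1-\epsilon)^{1/s}\le2^\Delta Q(F_2)\le2^\Delta\bigl((2^\Delta\epsilon)^s+\epsilon\bigr)\le2^{1+(1+s)\Delta}\,\epsilon^s .
\end{equation}
Hence $D_\alpha^{\infty,\un}\ge s/256$. Maximizing $s(r-s/256)$ over $s$ gives Eq.~\eqref{eq:fail}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have identified a limit of the operational collapse in minimax channel discrimination. Above the Stein exponent, a public entangled jammer can lose half of its strong converse exponent by not knowing the hypothesis, and it never loses more. For classical channels with finite max-relative entropy and no tester input, the exponent of the unaware game can be approximated arbitrarily well by finite-letter formulas. No such formula is exact in general, and comparing the exponent with a rational number is undecidable.

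Some questions are left open. We have not shown that the exponent exists, or that it can be approximated, for general quantum channels. Our alphabets come from a universal machine, and we do not know the smallest alphabets on which undecidability occurs. Finally, our construction works at a fixed distance above the Stein exponent. It would be interesting to know whether every pair of channels admits a simpler description at rates sufficiently close to that threshold.

\end{document}
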